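# A Short Proof of Screening Cut Generation for Sparse Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening cuts shrink the search space of sparse ridge regression by forbidding patterns of selected and unselected features. Tan and Wang proved that these cuts are safe by means of three auxiliary optimization problems and a saddle-point property of the perspective relaxation. This paper gives a direct proof of their theorem: evaluate the Lagrangian at one point, then complete a square. The proof solves no subproblem, distinguishes no cases, and uses neither convexity nor strong duality. It also covers tied weights, inexact dual vectors, and non-convex losses. In addition, we derive their characterization of minimal cuts from one order comparison.

## 1 Introduction

Sparse ridge regression selects a few features and shrinks their coefficients. Given a convex loss $\mathcal L:\mathbb R^d\to\mathbb R$, a parameter $\gamma>0$, and an integer $1\le k\le d$, the problem reads

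$$
v^*:=\min_{\beta\in\mathbb R^d}\ f(\beta):=\mathcal L(\beta)+\gamma\|\beta\|_2^2\quad\text{s.t.}\quad\|\beta\|_0\le k. \tag{$\mathcal P$}
$$

Exact methods attach a binary variable to each feature and search over

$$
Z^k:=\{(\beta,z)\in\mathbb R^d\times\{0,1\}^d \mid \mathbf 1^\top z\le k,\ \ \beta_i=0\text{ whenever }z_i=0\}.
$$

We call a pair in $Z^k$ a *feasible solution*, and an *optimal solution* if also $f(\beta)=v^*$.

Safe screening discards part of $Z^k$ before branch-and-bound starts, without losing any optimal solution. Atamtürk and Gómez (2020) do so by fixing single binaries. The Screening Cut Generation (SCG) theorem of Tan and Wang (2025, Theorem 1) excludes joint assignments of several binaries, and can succeed when no single binary can be fixed.

The only proof of the SCG theorem known to us is the original one. It restricts the problem to the assignment, relaxes it, freezes the dual vector, and solves what remains using a primal optimum of the relaxation. Yet that primal optimum does not occur in the resulting test. This raises the following question:

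> *How much of the convex relaxation is needed to certify a screening cut?*

We show that one evaluation of its Lagrangian is enough.

### 1.1 Main Contributions & Paper Organization

Section 2 reviews earlier work and fixes the setting. Section 3.1 states the SCG theorem and compares the short proof, our main contribution, with the original. Section 3.2 records the hypotheses that the short proof removes. Section 3.3 simplifies the characterization of minimal cuts. Section 4 concludes.

The whole proof of the SCG theorem is Appendix A.1. It depends on no other result, in this paper or elsewhere.

### 1.2 Notation

We write $[\![m]\!]:=\{1,\dots,m\}$, with $[\![0]\!]:=\emptyset$. For $A\subseteq[\![d]\!]$ and $x\in\mathbb R^d$, the vector $\mathbf 1_A$ is the indicator of $A$, and $x(A):=\sum_{i\in A}x_i$. The support of $x$ is $\operatorname{supp}(x)$, and $\circ$ is the entrywise product. For subsets of $[\![d]\!]$, we set $\max\emptyset:=0$ and $\min\emptyset:=d+1$.

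## 2 Preliminary & Literature Review

The work closest to this paper falls into three categories.

The first category bounds the objective from below by affine functions of the binaries. Examples are generalized Benders cuts (Geoffrion, 1972) and the outer approximation of sparse regression by Bertsimas and Van Parys (2020). Inequalities that forbid a partial assignment go back to Balas and Jeroslow (1972). Osorio, Glover and Hammer (2002) derive logic cuts for knapsack problems from an incumbent and a surrogate constraint. *In comparison, we introduce no new kind of bound or cut. Our inequality (6) is a Benders-type bound.*

The second category builds safe tests from a dual point that need not be optimal. See Fercoq, Gramfort and Salmon (2015) for the LASSO, and Guyard et al. (2024) for pruning in $\ell_0$-penalized problems. *We borrow from this line the principle that safety should require only weak duality.*

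The third category screens cardinality-constrained problems. The rules of Atamtürk and Gómez (2020) have been carried over to logistic regression (Deza and Atamtürk, 2022), Poisson regression (Kurihara and Izunaga, 2025), and portfolio selection (Wada et al., 2026). Tan and Wang (2025) pass to several binaries, and mention a related ISMP 2024 talk on logic rules by Deza, Gómez and Atamtürk. Hou et al. (2026, Theorem 5) obtain analogous cuts from a semidefinite relaxation. Their theorem concerns quadratic objectives and a different certificate, and we make no comparison with its proof. *In contrast to these extensions, we keep the SCG rule and simplify its justification.*

The SCG rule is based on the perspective relaxation. With $Q:=\{z\in[0,1]^d\mid\mathbf 1^\top z\le k\}$, this relaxation is

$$
\min_{\beta,t,z}\ \mathcal L(\beta)+\gamma\mathbf 1^\top t\quad\text{s.t.}\quad z\in Q,\quad t\ge0,\quad\beta_i^2\le t_iz_i\ \ \forall i\in[\![d]\!]. \tag{1}
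$$

Its Fenchel dual is

$$
v_{\mathtt{conic}}:=\max_{p\in\mathbb R^d}\ \inf_{\beta\in\mathbb R^d,\,z\in Q}\Phi(p;\beta,z),\qquad
\Phi(p;\beta,z):=\mathcal L(\beta)+\gamma\sum_{i=1}^d\Big(p_i\beta_i-\frac{p_i^2z_i}{4}\Big). \tag{2}
$$

As in Tan and Wang (2025, Section 3.1), the data of the rule are the value $v_{\mathtt{conic}}$ of (2), a maximizer $\hat p$ of (2), and any number $v_{\mathtt{ub}}\ge v^*$. By the definition of an infimum,

$$
v_{\mathtt{conic}}\le\Phi(\hat p;\beta,z)\qquad\text{for all }\beta\in\mathbb R^d,\ z\in Q. \tag{3}
$$

It is well known that $\hat p$ exists and that (1) and (2) have the same value. Appendix B proves both facts for completeness, although our argument needs only (3).

Set $\mathtt{gap}:=v_{\mathtt{ub}}-v_{\mathtt{conic}}$, and define the *weights* $\hat w:=\hat p\circ\hat p$. We relabel the features so that

$$
\hat w_1\ge\hat w_2\ge\dots\ge\hat w_d\ge0,
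$$

with ties ordered arbitrarily. Thus $\hat w([\![k]\!])$ is the sum of the $k$ largest weights. In this notation, the single-variable rules are as follows.

**Proposition 1** (Restated from Atamtürk and Gómez, 2020, who treat least squares). *Let $k<d$. Every optimal solution has $z_j=0$ if $\hat w_k-\hat w_j>\frac4\gamma\mathtt{gap}$, and $z_j=1$ if $\hat w_j-\hat w_{k+1}>\frac4\gamma\mathtt{gap}$.*

We do not use Proposition 1. It is recovered in Remark 1.

## 3 Main Results

### 3.1 Screening Cuts From One Evaluation

We begin with the object that indexes a cut.

**Definition 1** (SCG-tuple; Tan and Wang, 2025). Let $S,N\subseteq[\![d]\!]$ be disjoint, with $|S|\le k$. Put $R:=[\![d]\!]\setminus(S\cup N)$ and $c:=\min\{k-|S|,|R|\}$. Let $C$ consist of the first $c$ indices of $R$, which carry its $c$ largest weights. Then $(S,N,C)$ is an *SCG-tuple*.

For distinct weights this is the original definition, and the following theorem gives Theorem 1 of Tan and Wang (2025). We do not assume distinct weights.

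**Theorem 1** (Screening Cut Generation). *Let $(S,N,C)$ be an SCG-tuple such that*

$$
\hat w([\![k]\!])-\hat w(S)-\hat w(C)>\frac4\gamma\,\mathtt{gap}. \tag{4}
$$

*Then some feasible solution violates the cut*

$$
\sum_{i\in S}z_i+\sum_{i\in N}(1-z_i)\le|S|+|N|-1, \tag{5}
$$

*and every feasible solution that violates it has $f(\beta)>v_{\mathtt{ub}}$. Hence (5) keeps all optimal solutions of $(\mathcal P)$ and removes at least one non-optimal solution.*

Appendix A.1 contains the proof. A tuple that satisfies (4) is called *valid*.

The idea is that no constraint in (3) links $\beta$ to $z$. Given a feasible solution $(\beta,z)$, we may therefore pair $\beta$ with $\mathbf 1_{[\![k]\!]}$ instead of its own indicator. This mismatched pair need not be feasible for $(\mathcal P)$, or even for (1). Evaluating (3) there and completing a square gives

$$
f(\beta)\ \ge\ v_{\mathtt{conic}}+\frac\gamma4\Big(\hat w([\![k]\!])-\hat w^\top z\Big)\qquad\text{for all }(\beta,z)\in Z^k. \tag{6}
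$$

This single bound serves every tuple, because a violator of (5) has $\hat w^\top z\le\hat w(S)+\hat w(C)$.

Both proofs rest on the scalar Fenchel inequality $pb\le b^2+p^2/4$, which also underlies the rules of Atamtürk and Gómez (2020). The table shows what is removed around it.

| Tan and Wang (2025, Appendix A.1) | This paper |
|---|---|
| Form a restricted mixed-integer program, its max–min relaxation, and that relaxation with $p$ frozen. | Take one violating solution. |
| Use that a minimizer $\hat\beta$ of (1) solves the $\beta$-subproblem, a consequence of strong duality. | Not needed: $\hat\beta$ never appears. |
| Solve the fractional $z$-subproblem, separately for $\lvert N\rvert>d-k$ and $\lvert N\rvert\le d-k$. | Compare two finite sums. |
| Express $v_{\mathtt{conic}}$ exactly through $\hat\beta$ and $\hat p$. | Not needed: (3) suffices. |

**Remark 1.** As Tan and Wang observe, Proposition 1 is the case $|S|+|N|=1$. Use the tuple $(\{j\},\emptyset,[\![k-1]\!])$ for $j>k$, and the tuple $(\emptyset,\{j\},[\![k+1]\!]\setminus\{j\})$ for $j\le k$.

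### 3.2 Ties, Inexact Duals & Non-Convex Losses

The original statement assumes distinct weights, and its authors remark that ties can be broken lexicographically. The following known fact shows why it matters to include ties in the proof.

**Claim 1** (Atamtürk and Gómez, 2020, for least squares; see also Pilanci, Wainwright and El Ghaoui, 2015). *If $k<d$ and $\hat w_k>\hat w_{k+1}$, then $v^*=v_{\mathtt{conic}}$.*

Appendix B proves this for general convex losses. Thus, for $k<d$, every instance with a positive integrality gap has a tie. Theorem 1 covers these instances under any tie-breaking rule.

**Remark 2.** The proof uses $\hat p$ and $v_{\mathtt{conic}}$ only through (3). Hence Theorem 1 holds for any function $\mathcal L:\mathbb R^d\to\mathbb R$, convex or not, and for any vector and real number that satisfy (3) in place of $\hat p$ and $v_{\mathtt{conic}}$.

The saddle-point step of the original proof fails in this generality. Indeed, for differentiable $\mathcal L$, the point $\hat\beta$ minimizes $\mathcal L(\beta)+\gamma p^\top\beta$ only if $p=-\nabla\mathcal L(\hat\beta)/\gamma$.

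### 3.3 Minimal SCG-Tuples

Deleting an index from $S$ or $N$ strengthens (5). This motivates the next definition.

**Definition 2** (Minimal SCG-tuple; Tan and Wang, 2025). A valid SCG-tuple $(S,N,C)$ is *minimal* if none of the triples

$$
(S,\,N\setminus\{i\},\,C)\ \text{ for }i\in N,\qquad(S\setminus\{i\},\,N,\,C\cup\{i\})\ \text{ for }i\in S
$$

is a valid SCG-tuple.

Neither move changes $S\cup C$, so neither affects (4). Minimality therefore depends only on the order of the indices.

**Proposition 2.** *Let $(S,N,C)$ be a valid SCG-tuple. Put $Y:=S\cup C$ and $U:=[\![d]\!]\setminus(Y\cup N)$.*

1. *If $|Y|<k$, the tuple is minimal if and only if $S=\emptyset$.*
2. *If $|Y|=k$, the tuple is minimal if and only if $i<\max C$ for all $i\in N$, and $i>\min U$ for all $i\in S$.*

Appendix A.2 contains the proof. For distinct weights, this yields all three cases of Tan and Wang (2025, Proposition 3).

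- Since $|Y|=\min\{k,d-|N|\}$, part 1 is their case $|N|>d-k$.
- If $C=\emptyset$, part 2 says that $N=\emptyset$ and $1\notin S$.
- If $C\ne\emptyset$, part 2 imposes two conditions. No weight on $N$ is below $\min_{i\in C}\hat w_i$. Also, either $S=\emptyset$ or some $j\in U$ satisfies $\min_{i\in C}\hat w_i>\hat w_j>\max_{i\in S}\hat w_i$.

## 4 Conclusion & Future Directions

The SCG theorem follows from one evaluation of the Lagrangian and one completed square. Convexity helps in finding a good dual vector, but plays no part in certifying the cuts. One direction for future work is to measure how many cuts survive when the relaxation is stopped early, as Remark 2 permits. Another is to compare selected SCG cuts, inside branch-and-bound, with the single constraint $\hat w^\top z\ge\hat w([\![k]\!])-\frac4\gamma\mathtt{gap}$. This constraint is safe by (6), and it implies all valid SCG cuts on $Z^k$.

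## A Proofs in Section 3

### A.1 Proof of Theorem 1

*Proof.* A feasible solution $(\beta,z)$ violates (5) exactly when $T:=\operatorname{supp}(z)$ contains $S$ and avoids $N$. The pair $(0,\mathbf 1_S)$ is one such solution.

Take any such solution. Then $T\setminus S$ consists of at most $c$ indices of $R$. The weights are nonnegative and $C$ carries the $c$ largest in $R$, so $\hat w(T)\le\hat w(S)+\hat w(C)$. Since $\beta$ vanishes outside $T$,

$$
\begin{aligned}
v_{\mathtt{conic}}
&\le\mathcal L(\beta)+\gamma\sum_{i\in T}\hat p_i\beta_i-\frac\gamma4\,\hat w([\![k]\!])
&&\text{by (3) at }(\beta,\mathbf 1_{[\![k]\!]}),\\
&\le f(\beta)-\frac\gamma4\Big(\hat w([\![k]\!])-\hat w(T)\Big)
&&\text{by }(\beta_i-\hat p_i/2)^2\ge0,\\
&<f(\beta)-\mathtt{gap}
&&\text{by (4) and the bound on }\hat w(T).
\end{aligned}
$$

Hence $f(\beta)>v_{\mathtt{ub}}\ge v^*$. ∎

The first two lines of the display hold for every feasible solution, which proves (6).

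### A.2 Proof of Proposition 2

*Proof.* By Definition 1, a partition $(S,N,C,U)$ of $[\![d]\!]$ with $|S\cup C|\le k$ gives an SCG-tuple exactly when

$$
\text{(a) }\ |S\cup C|=k\ \text{ or }\ U=\emptyset,\qquad\text{and}\qquad\text{(b) }\ \max C<\min U.
$$

Indeed, (a) says that $|C|=c$, and (b) says that $C$ is an initial segment of $R=C\cup U$.

Both moves in Definition 2 preserve $Y$, and hence (4). Moving $i$ from $N$ to $U$ preserves (a) and (b) exactly when $|Y|=k$ and $i>\max C$. Moving $i$ from $S$ to $C$ preserves them exactly when $i<\min U$. This proves part 2.

If $|Y|<k$, then $U=\emptyset$. The first move always fails and the second always succeeds, which proves part 1. ∎

## B Background on the Relaxation

This appendix proves standard facts for convex $\mathcal L$. Appendix A uses none of them.

**Problems (1) and (2) attain the same optimal value.**

*Proof.* The feasible set of (1) is nonempty, closed and convex, and $\|\beta\|_2^2\le\mathbf 1^\top t$ on it. Since $\mathcal L$ is continuous and has an affine minorant, the sublevel sets of (1) are compact. So (1) has a minimizer $(\hat\beta,\hat t,\hat z)$, with value $v_1$.

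For every $p$ we have $p_i\hat\beta_i\le|p_i|(\hat t_i\hat z_i)^{1/2}\le\hat t_i+p_i^2\hat z_i/4$. Therefore

$$
\Phi(p;\hat\beta,\hat z)\le v_1, \tag{7}
$$

and the inner infimum in (2) never exceeds $v_1$.

For the reverse inequality we use the following optimality condition (Rockafellar, 1970, Theorem 27.4). If a finite convex function on $\mathbb R^m$ attains its minimum over a convex set $K$ at $\hat x$, then it has a subgradient $g$ at $\hat x$ with $g^\top(x-\hat x)\ge0$ for all $x\in K$.

For (1), this subgradient has the form $(-\gamma p,\gamma\mathbf 1,0)$ with $-\gamma p\in\partial\mathcal L(\hat\beta)$. Given $z\in Q$, apply the condition at the feasible point $(\tfrac12p\circ z,\ \tfrac14p\circ p\circ z,\ z)$ to get

$$
-\frac14\sum_{i=1}^dp_i^2z_i\ \ge\ \mathbf 1^\top\hat t-p^\top\hat\beta.
$$

The subgradient inequality gives $\mathcal L(\beta)+\gamma p^\top\beta\ge\mathcal L(\hat\beta)+\gamma p^\top\hat\beta$ for every $\beta$. Adding $\gamma$ times the display yields $\Phi(p;\beta,z)\ge v_1$. Hence $p$ is a maximizer of (2), and $v_{\mathtt{conic}}=v_1$. ∎

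**Proof of Claim 1.** Since $\hat w_k>\hat w_{k+1}\ge0$, the vector $\mathbf 1_{[\![k]\!]}$ is the unique maximizer of $\hat w^\top z$ over $Q$. By (3) and (7),

$$
v_{\mathtt{conic}}\le\Phi(\hat p;\hat\beta,\mathbf 1_{[\![k]\!]})\le\Phi(\hat p;\hat\beta,\hat z)\le v_1=v_{\mathtt{conic}}.
$$

Equality holds throughout, so $\hat z=\mathbf 1_{[\![k]\!]}$. Then $(\hat\beta,\hat z)\in Z^k$, and $v^*\le f(\hat\beta)\le v_1=v_{\mathtt{conic}}$. The reverse inequality follows from (6). ∎
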